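\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Weyl law for the zero-group-velocity points\\ of layered anisotropic plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dispersion curves of an elastic plate can have critical points at nonzero wavenumber, known as zero-group-velocity (ZGV) points. Several methods compute them, but little is known about their number. We prove that every plate made of finitely many homogeneous, perfectly bonded, lossless layers has $\cC\Omega^2+o(\Omega^2)$ ZGV points below the frequency $\Omega$, with a constant $\cC\ge0$ and a limiting density in the slowness. If all bulk waves carry energy forward in a uniform sense, as in isotropic layers, the points have bounded wavenumber and their number is $O(\Omega)$. For a homogeneous free plate of generic anisotropy, $\cC>0$ exactly when an explicit matrix of order at most three is indefinite at some slowness. For Lamb waves along a principal axis of a free orthotropic plate with $c_{22}>c_{66}$, we compute $\cC$ and show that it is positive exactly when $(c_{12}+c_{66})^2>c_{11}(c_{22}-c_{66})$.
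\end{abstract}

\section{Introduction}

Guided elastic waves with wavenumber $k$ and angular frequency $\omega$ solve a parameter-dependent quadratic eigenvalue problem
\begin{equation}\label{eq:qep}
\big((\iu k)^2\mathcal L_2+\iu k\mathcal L_1+\mathcal L_0+\omega^2\rho\big)u=0,
\end{equation}
where $\rho$ is the density and the $\mathcal L_i$ are differential operators on the cross-section. A point of a dispersion curve $\omega(k)$ with $k>0$ and $\omega'(k)=0$ is a \emph{zero-group-velocity (ZGV) point}. Such points produce sharp local resonances, which are used to measure thicknesses and elastic constants.

Kiefer, Plestenjak, Gravenkamp and Prada \cite{KPGP} computed ZGV points from a multiparameter eigenvalue problem. Plestenjak, Kiefer and Gravenkamp \cite{PKG} made this approach practical for large structures. Their algorithm scans a wavenumber interval, and the user has to choose the interval, the step and the number of candidates per step. These choices depend on how many ZGV points there are and where they lie. The examples in \cite{PKG} differ widely in this respect: a plate of austenitic steel has 18 points in the range considered, and a composite of 400 layers has one.

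Kausel \cite{Kausel} studied the number and location of ZGV points in layered media through the curvature of the branches at $k=0$, and found that they are few and mostly of low order. Shuvalov and Poncelet \cite{SP} related this curvature to the shape of the bulk slowness curves in anisotropic plates. However, a branch can carry several ZGV points \cite{HA12,KPGP}, and its behavior at $k=0$ determines only the parity of the number of its extrema. For an incompressible orthotropic plate, Hussain and Ahmad \cite{HA14} reported a threshold between no ZGV points and at least one on every branch. Weyl laws for the number of \emph{modes} are known, see, e.g., \cite{dHINZ}. To our knowledge, neither an asymptotic law nor a general upper bound has been given for the number of ZGV points of a plate.

In this paper, we show that the number $\cZ(\Omega)$ of ZGV points with $\omega\le\Omega$ satisfies
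\begin{equation}\label{eq:law}
\cZ(\Omega)=\cC\,\Omega^2+o(\Omega^2),\qquad \cC=\frac12\int_0^\infty\sigma(s)\,ds,
\end{equation}
for every plate of finitely many homogeneous, perfectly bonded, lossless layers. Here $\sigma(k/\omega)$ is the mean number of ZGV points per unit area of the $(k,\omega)$-plane at high frequency. No symmetry or genericity is assumed in \eqref{eq:law}. Since only $O(\Omega)$ branches reach below $\Omega$, the number of ZGV points on a single branch is unbounded whenever $\cC>0$.

We then study when this happens. If the bulk waves of all layers are uniformly forward, we prove $\cZ(\Omega)=O(\Omega)$. For generic free laminates, we give a finite-dimensional condition that implies $\sigma(s)>0$. For a generic homogeneous free plate, this condition characterizes $\cC>0$, and it holds whenever a slowness curve is concave at the plate normal. For Lamb waves along a principal axis of a free orthotropic plate with $c_{22}>c_{66}$, we obtain $\sigma$ in closed form.

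We use the Stroh formalism, see \cite{Shuvalov}, to approximate the dispersion relation by a secular equation of the kind used for quantum graphs \cite{KS}. Averaging such an equation over a torus of phases is an idea of Barra and Gaspard \cite{BG}. The closest mathematical result is due to Soprunova \cite{Sop}, who proved that the isolated points of a set defined by trigonometric polynomials have a mean density. In our problem, the phases are nonlinear and there are exponentially small terms. These terms cannot be dropped, because they may turn a crossing of two curves into a pair of ZGV points. We control them by o-minimality.

Section~\ref{sec:theory} describes the model, and Section~\ref{sec:aux} collects the tools. We prove \eqref{eq:law} in Section~\ref{sec:count} and give conditions for at most linear and for quadratic growth in Section~\ref{sec:growth}. Homogeneous plates are treated in Section~\ref{sec:hom}. Sections~\ref{sec:gen} and~\ref{sec:concl} contain open cases and a conclusion, and the appendix contains the proofs of genericity.

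\section{Theory on ZGV points}\label{sec:theory}

The plate $0<y<h$ consists of $L$ perfectly bonded layers. Layer $l$ has thickness $h_l$, a constant density $\rho>0$, and a constant real positive definite stiffness tensor. We consider displacements $u(y)\e^{\iu(kx-\omega t)}$ with $u\in\CC^d$. In general $d=3$; we also allow $d=2$ when the Lamb waves decouple from the $z$-component. As in \cite{PKG}, $c_{xx}$, $c_{xy}=c_{yx}^\TT$ and $c_{yy}$ are the $d\times d$ blocks of the stiffness tensor. We omit the layer index where possible. A prime on a function of the \emph{slowness} $s=k/\omega$ denotes its derivative in $s$.

Let $t=(\iu\omega)^{-1}(c_{yy}\partial_yu+\iu kc_{yx}u)$ be the scaled traction. The vector $\eta=(u,t)$ is continuous in $y$, and \eqref{eq:qep} becomes
\begin{equation}\label{eq:stroh}
\partial_y\eta=\iu\omega N(s)\eta,\qquad N=JH,
\end{equation}
where
\[
J=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad
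H(s)=\begin{bmatrix}\rho I-s^2B&-s\,c_{xy}c_{yy}^{-1}\\ -s\,c_{yy}^{-1}c_{yx}&c_{yy}^{-1}\end{bmatrix},\qquad
B=c_{xx}-c_{xy}c_{yy}^{-1}c_{yx}\ge0.
\]
On each face and for each component $i$, we impose either $u_i=0$ or $t_i=0$. The plate is \emph{free} if $t=0$ on both faces. The conditions on a face define a $d$-dimensional subspace on which $\eta^\HH J\tilde\eta=0$.

For real $k$, this is a self-adjoint eigenvalue problem for $\omega^2$ with compact resolvent. Its eigenvalues can be arranged into analytic functions of $k\in\RR$ \cite[Ch.~VII]{Kato}. By Korn's inequality and the min-max principle, the ordered eigenvalues satisfy
\begin{equation}\label{eq:korn}
\omega_j(k)^2\ge c\,(j^2+k^2)-C
\end{equation}
with positive constants $c,C$. In particular, no analytic branch is constant, and there is an $s_{\max}$ such that $s\le s_{\max}$ for all modes with $\omega\ge1$.

A \emph{ZGV point} is a pair $(k,\omega)$ with $k,\omega>0$ such that $\omega^2$ is a simple eigenvalue and $\omega'(k)=0$. As in \cite{PKG}, crossings of curves are thus excluded. We write $\cZ_U(\Omega)$ for the number of ZGV points with $\omega\le\Omega$ and $k/\omega\in U$, and $\cZ=\cZ_{(0,\infty)}$. These numbers are finite by analyticity and \eqref{eq:korn}.

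The derivatives of $\omega H(k/\omega)$ in $k$ and $\omega$ are $H'$ and
\[
E:=H-sH'=\diag(\rho I+s^2B,\;c_{yy}^{-1})>0.
\]
If a solution of \eqref{eq:stroh} depends smoothly on a real parameter, and a dot denotes the derivative in it, then
\begin{equation}\label{eq:green}
\partial_y(\eta^\HH J\dot\eta)=\iu\,\eta^\HH(\dot\omega E+\dot kH')\eta .
\end{equation}
Integration over the thickness gives the group velocity
\begin{equation}\label{eq:cg}
\omega'(k)=-\int_0^h\eta^\HH H'\eta\,dy\Big/\int_0^h\eta^\HH E\eta\,dy .
\end{equation}

The eigenvalues $\xi$ of $N(s)$ are the roots of
\[
\chi(s,\xi):=\det(\Gamma(s,\xi)-\rho I),\qquad \Gamma(s,\xi)=s^2c_{xx}+s\xi(c_{xy}+c_{yx})+\xi^2c_{yy}.
\]
The real zeros of $\chi$ form the \emph{slowness curves} of the layer, which are bounded. An eigenvector $v=(u,t)$ satisfies $\Gamma u=\rho u$ and $t=(\xi c_{yy}+sc_{yx})u$. For real $\xi$, substitution gives
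\begin{equation}\label{eq:bulk}
v^\HH Ev=2\rho|u|^2,\qquad -v^\HH H'v=u^\HH(\partial_s\Gamma)u .
\end{equation}

\section{Auxiliary results}\label{sec:aux}

We first rewrite the dispersion relation in terms of waves that travel between the interfaces. Then we introduce the two tools used for counting.

\subsection{Partial waves and scattering}\label{sub:scat}

We remove finitely many \emph{exceptional} slownesses from $(0,\infty)$. On each remaining interval $\mathcal I$, the eigenvalues of every $N_l(s)$ are then analytic, have constant multiplicities, and have analytic bases of their eigenspaces.

Let $v,\tilde v$ belong to the same real eigenvalue $\xi$. Differentiating $(H-\xi J)v=0$, we get
\begin{equation}\label{eq:hf}
\tilde v^\HH H'v=\xi'\,\tilde v^\HH Jv,\qquad v^\HH Ev=(\xi-s\xi')\,v^\HH Jv .
\end{equation}
Hence $J$ is definite on the eigenspace. The eigenvalue is semisimple, since $v=(N-\xi I)w$ would imply $v^\HH Jv=0$. We choose real analytic bases $v_j$ of the real eigenspaces that are $J$-orthogonal, with $v_j^\TT Jv_j=\epsilon_j=\pm1$. We call these vectors \emph{channels}, up-going if $\epsilon_j=1$ and down-going otherwise. Let $n$ be the number of channels in the whole plate. For a channel $j$ in layer $l$, put
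\begin{equation}\label{eq:phases}
\phi_j=\epsilon_jh_l\xi_j,\qquad \tau_j=\phi_j-s\phi_j'=h_lv_j^\TT Ev_j>0,\qquad \delta_j=-\phi_j'=-h_lv_j^\TT H'v_j .
\end{equation}
A ray that crosses the layer gains the phase $\omega\phi_j$, takes the time $\tau_j$, and advances by $\delta_j$ along $x$.

Let $\mathcal E_l^\pm$ be spanned by the channels of layer $l$ with $\epsilon_j=\pm1$ and the generalized eigenvectors with $\pm\operatorname{Im}\xi>0$. The latter are called \emph{evanescent}. Generalized eigenspaces for $\xi$ and $\tilde\xi$ are $J$-orthogonal unless $\tilde\xi=\bar\xi$, so $\pm J\ge0$ on $\mathcal E_l^\pm$. The two spaces are complementary and $J$ has signature $(d,d)$, so both have dimension $d$. In particular, each layer has equally many up-going and down-going channels.

At an interface, the $\mathcal E^+$-component of $\eta$ from below and the $\mathcal E^-$-component from above are \emph{incoming}, and the other two are \emph{outgoing}. We use the same terms at the faces.

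\begin{lemma}\label{lem:scat}
After we add finitely many exceptional slownesses, the interface and boundary conditions determine the outgoing components from the incoming ones through an analytic matrix $\mathcal S(s)$. The $n\times n$ block $S(s)$ of $\mathcal S(s)$ that connects channels to channels is unitary.
\end{lemma}

\begin{proof}
At each interface, the outgoing components solve a square linear system. If it is singular, there is a nonzero $\eta_0\in\mathcal E_l^-\cap\mathcal E_{l+1}^+$. Then $\eta_0^\HH J\eta_0=0$, so $\eta_0$ is purely evanescent on both sides. The set of such $s$ is semialgebraic. If it were infinite, we could choose $\eta_0(s)$ analytically on an interval. Extend the two layers to half-spaces and solve \eqref{eq:stroh} with the value $\eta_0(k/\omega)$ at the interface. This gives exponentially decaying solutions for an open set of $(k,\omega)$. Integrating \eqref{eq:green} with $\dot k=0$ and $\dot\omega=1$ yields $\int\eta^\HH E\eta\,dy=0$, a contradiction. The argument at a face is the same, with one half-space.

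If only channels are incoming, the evanescent part on each side belongs to eigenvalues in a single half-plane. Then $\eta^\HH J\eta=\sum\epsilon_j|a_j|^2$ on each side, where $a_j$ are the channel amplitudes. This quantity is continuous at an interface and zero at a face, which proves that $S$ is unitary.
\end{proof}

Let $\mathcal P(k,\omega)$ be the direct sum of the maps $\e^{\pm\iu\omega h_lN_l}$ on $\mathcal E_l^\pm$. The modes of the plate correspond bijectively to the vectors $b$ of outgoing components with $b=\mathcal S\mathcal Pb$. The dispersion relation is therefore
\[
D(k,\omega):=\det(I-\mathcal S\mathcal P)=0.
\]
This remains true for complex $s$ near $\mathcal I$. We have $D=\partial_kD=0$ at every ZGV point. A zero of $D$ with $\partial_\omega D\ne0$ is a simple eigenvalue, because a determinant vanishes to second order where the kernel has dimension two or more.

\subsection{The ray model}\label{sub:ray}

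For $s\in\mathcal I$ and $\theta\in(\RR/2\pi\ZZ)^n$, we define the \emph{ray model}
\begin{equation}\label{eq:ray}
F_\theta(\kappa,w)=\det\big(I-S(s)\e^{\iu\Theta}\big),\qquad \Theta=\diag(\theta+w\tau-\kappa\delta).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $(k,\omega)$ run through a real sequence with $\omega\to\infty$, $k/\omega\to s\in\mathcal I$, and $\omega\phi(k/\omega)\to\theta$ modulo $2\pi$. Then
\[
\mathcal P(k+\kappa,\omega+w)\to\e^{\iu\Theta}\oplus0,\qquad D(k+\kappa,\omega+w)\to F_\theta(\kappa,w),
\]
locally uniformly in $(\kappa,w)\in\CC^2$.
\end{lemma}

\begin{proof}
The first derivatives of $\omega\phi(k/\omega)$ in $k$ and $\omega$ tend to $-\delta$ and $\tau$, and the second derivatives are $O(1/\omega)$. The evanescent block of $\mathcal P$ is exponentially small. The limit of $I-\mathcal S\mathcal P$ is block triangular with determinant $F_\theta$.
\end{proof}

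We call a nonzero $a\in\CC^n$ \emph{balanced} if $|(Sa)_j|=|a_j|$ for all $j$. Equivalently, $b=Sa$ satisfies $b=S\e^{\iu\Theta}b$ and $a=\e^{\iu\Theta}b$ for some real diagonal $\Theta$. The \emph{flux} of $a$ is $\sum_j\delta_j|a_j|^2$.

Let $\mathbb T$ be the torus of all $\theta$ such that $m\cdot\theta=0$ modulo $2\pi$ for every $m\in\ZZ^n$ with $m\cdot\phi\equiv0$ on $\mathcal I$. It is invariant under translation by real multiples of $\tau$ and $\delta$. By Kronecker's theorem, it is the closure of $\{\omega\phi(s):\omega>0\}$ for all but countably many $s\in\mathcal I$.

\subsection{Equidistribution and o-minimality}

Weyl's theorem states that the mean of a continuous function along a line in a torus equals its Haar average over the closure of that line. We need the following consequence.

\begin{lemma}\label{lem:weyl}
Let $O$ be an open subset of full measure in the closure of a line $\omega\mapsto\omega\varphi$ in a torus, and let $g$ be locally constant on $O$. Let $f$ be bounded and measurable. Suppose that $f(\omega)=g(\theta)$ eventually along every sequence with $\omega\to\infty$ and $\omega\varphi\to\theta\in O$. Then $\Omega^{-1}\int_0^\Omega f\,d\omega$ tends to the Haar average of $g$.
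\end{lemma}

\begin{proof}
Let $0\le\psi\le1$ be continuous with compact support in $O$. By compactness, $f(\omega)\psi(\omega\varphi)=(g\psi)(\omega\varphi)$ for large $\omega$. Apply Weyl's theorem to $g\psi$ and $1-\psi$, and let $\psi$ increase to $1$ on $O$.
\end{proof}

A set or function is \emph{definable} if it is described by a first-order formula over $\RR$ that uses polynomials, the real exponential function, and analytic functions restricted to compact boxes. The definable sets form an o-minimal structure \cite{vdDM}. We use three consequences \cite[Ch.~3]{vdD}:
\begin{itemize}
\item[(O1)] The sets in a definable family of finite sets have uniformly bounded size. A discrete definable set is finite.
\item[(O2)] A definable function of one variable with finitely many values is eventually constant.
\item[(O3)] A definable function on a cube is continuous on an open subset of full measure.
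\end{itemize}

List the eigenvalues of all matrices $h_lN_l(s)$ as continuous semialgebraic functions $\zeta_1,\dots,\zeta_{2dL}$ on $[0,\infty)$, including the exceptional slownesses. Put $\varphi=\operatorname{Re}\zeta$. For points $p=(k,\omega)$ and $q$ of the open quadrant and a constant $\Lambda>0$, let
\[
\Psi(p)=\omega\varphi(k/\omega),\qquad V(q)=\{p:\|\Psi(p)-\Psi(q)\|_\infty<\Lambda\}.
\]

\begin{lemma}\label{lem:def}
For each $\Lambda$, there is a definable family of finite sets $Z(q,\vartheta)\subset V(q)$, where $\vartheta\in[0,2\pi)^{2dL}$, with the following property. If $\vartheta=\Psi(q)$ modulo $2\pi$, then $Z(q,\vartheta)$ is the set of ZGV points in $V(q)$. In particular, the number of ZGV points in $V(q)$ is bounded independently of $q$.
\end{lemma}

\begin{proof}
With the spectral projectors $\Pi_\zeta$ of $h_lN_l$, we have
\[
\e^{\iu\omega h_lN_l}=\sum_\zeta\e^{\iu\omega\zeta}\,\Pi_\zeta\sum_{m<2d}\frac{(\iu\omega)^m}{m!}(h_lN_l-\zeta I)^m .
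\]
Here each distinct eigenvalue is represented by the $\zeta_j$ of least index in that layer. The transfer matrix of the plate is thus a semialgebraic function of $p$ and the numbers $\e^{\iu\omega\zeta_j}$. On $V(q)$, replace these numbers by
\[
\exp(-\omega\operatorname{Im}\zeta_j)\,\exp\big(\iu(\vartheta_j+\Psi_j(p)-\Psi_j(q))\big).
\]
The argument of the second factor is bounded. The resulting matrix $T$ is therefore definable in $(p,q,\vartheta)$, and it is the true transfer matrix when $\vartheta=\Psi(q)$ modulo $2\pi$.

Let $\mu(p)=\dim(T\mathcal B_0\cap\mathcal B_h)$, where $\mathcal B_0,\mathcal B_h$ are the subspaces given by the boundary conditions. Consider the points $p$ such that $\mu(p)=1$ and, near $p$, the set $\{\mu\ge1\}$ is the graph of a function of $k$ with derivative zero at $p$. This is a first-order condition. Let $Z(q,\vartheta)$ consist of the isolated points of the set it defines. ZGV points are isolated, so this family has the required property. The bound follows from (O1).
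\end{proof}

\section{Counting the points}\label{sec:count}

Let $\nu(k,\omega)$ be the number of ZGV points in the open unit square centered at $(k,\omega)$.

\begin{theorem}\label{thm:law}
For every plate as in Section~\ref{sec:theory}, the limit
\begin{equation}\label{eq:sigma}
\sigma(s)=\lim_{\Omega\to\infty}\frac1\Omega\int_0^\Omega\nu(s\omega,\omega)\,d\omega
\end{equation}
exists for every nonexceptional $s$. The function $\sigma$ is integrable and has bounded support. For every interval $U\subset(0,\infty)$,
\[
\lim_{\Omega\to\infty}\frac{\cZ_U(\Omega)}{\Omega^2}=\frac12\int_U\sigma(s)\,ds .
\]
In particular, \eqref{eq:law} holds. If $\cC>0$, there is a $c>0$ such that, for every large $\Omega$, some ordered branch has at least $c\,\Omega$ ZGV points below $\Omega$.
\end{theorem}

\begin{proof}
\emph{Existence of $\sigma$.} The gradient of $\Psi$ is bounded when $k/\omega$ stays in a compact subset of $\mathcal I$. For a suitable $\Lambda$ and large $\omega$, the unit square centered at $q=(s\omega,\omega)$ therefore lies in $V(q)$. By Lemma~\ref{lem:def}, $\nu$ is bounded on every such sector.

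Fix $s\in\mathcal I$, and let $\tilde\nu(\omega,\vartheta)$ be the number of points of $Z(q,\vartheta)$ in this square. This function is definable and has finitely many values. By (O2), it equals a constant $g(\vartheta)$ for all $\omega>\omega_0(\vartheta)$. Taking the least such $\omega_0\ge1$ makes both $g$ and $\omega_0$ definable.

The closure of the line $\omega\varphi(s)$ modulo $2\pi$ is a torus, which has a piecewise affine parametrization by a cube. By (O3), it has an open subset $O$ of full measure on which $g$ is locally constant and $\omega_0$ is locally bounded. For large $\omega$, we have $\nu(s\omega,\omega)=\tilde\nu(\omega,\omega\varphi(s))$. Lemma~\ref{lem:weyl} now gives \eqref{eq:sigma}.

\emph{Compact intervals $U\subset\mathcal I$.} Integrate $\nu$ over the sector $k/\omega\in U$, $\omega\le\Omega$. The result differs from $\cZ_U(\Omega)$ by at most the number of ZGV points within distance one of the boundary. This number is $O(\Omega)$, since $\nu$ is bounded on a slightly larger sector. Hence
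\[
\cZ_U(\Omega)=\int_U\int_0^\Omega\nu(s\omega,\omega)\,\omega\,d\omega\,ds+O(\Omega).
\]
By \eqref{eq:sigma} and integration by parts, the inner integral divided by $\Omega^2$ tends to $\sigma(s)/2$. Dominated convergence proves the claim for $U$.

\emph{General intervals.} Let $U\subset(0,s_{\max}]$, and let $\operatorname{Var}(U)$ be the sum of the total variations of the $\varphi_j$ on $U$. Divide $U$ into at most $1+\Omega\operatorname{Var}(U)$ intervals with variation at most $1/\Omega$, and divide $[1,\Omega]$ into intervals of length at most one. On each resulting rectangle in $(s,\omega)$, the function $\Psi$ varies by at most $1+\max_{[0,s_{\max}]}\|\varphi\|_\infty$. Lemma~\ref{lem:def} gives
\begin{equation}\label{eq:var}
\cZ_U(\Omega)\le C\,\Omega\,\big(1+\Omega\operatorname{Var}(U)\big),\qquad\Omega\ge1,
\end{equation}
with $C$ independent of $U$. The $\varphi_j$ are continuous and piecewise monotone. Thus \eqref{eq:var} shows that $\sigma$ is integrable. It also shows that small neighborhoods of $0$ and of the exceptional slownesses contribute arbitrarily little to $\limsup\cZ_U(\Omega)/\Omega^2$. Only finitely many ZGV points have $s>s_{\max}$, so the limit formula follows for all $U$.

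Finally, \eqref{eq:korn} shows that only $O(\Omega)$ ordered branches reach below $\Omega$, which gives the last claim.
\end{proof}

The next lemma allows us to read off $\sigma$ from the ray model.

\begin{lemma}\label{lem:transfer}
The following statements hold for all but countably many $s$.
\begin{itemize}
\item[(a)] If no balanced vector has zero flux, then $\sigma(s)=0$.
\item[(b)] Suppose that, for some $\theta\in\mathbb T$, a real branch $w(\kappa)$ of $F_\theta=0$ has a strict local extremum at a point where $\partial_wF_\theta\ne0$. Then $\sigma(s)>0$.
\item[(c)] Suppose that, for all $\theta\in\mathbb T$, every real solution of $F_\theta=\partial_\kappa F_\theta=0$ satisfies $\partial_wF_\theta\,\partial_\kappa^2F_\theta\ne0$. Then $\sigma(s)$ is the average over $\mathbb T$ of the number of these solutions in the unit square centered at the origin.
\end{itemize}
\end{lemma}

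\begin{proof}
(a) If $\sigma(s)>0$, there is a sequence of ZGV points with $\omega\to\infty$ and $k/\omega\to s$. Normalize their vectors $b$ of outgoing components, and pass to a subsequence along which $b$ and the phases converge. By Lemma~\ref{lem:limit}, the limit satisfies $b=\mathcal S(\e^{\iu\Theta}\oplus0)b$. Its channel part $b_0$ is therefore nonzero, and $a=\e^{\iu\Theta}b_0$ is balanced.

Expand $-\int\eta^\HH H'\eta\,dy$ in partial waves. Terms with an evanescent factor are $O(1/\omega)$. Products of channels with different eigenvalues are also $O(1/\omega)$, because they oscillate. Products of different channels with the same eigenvalue vanish by \eqref{eq:hf}. By \eqref{eq:phases}, the integral tends to the flux of $a$. This flux is zero by \eqref{eq:cg}.

(b) After translating $\theta$ within $\mathbb T$, we may assume that the extremum is at the origin. Take a sequence $\omega\to\infty$ with $\omega\phi(s)\to\theta$. By Lemma~\ref{lem:limit} and the implicit function theorem, the zeros of $D(s\omega+\kappa,\omega+w)$ near the origin form holomorphic graphs that converge to $w(\kappa)$. They consist of simple eigenvalues, and they are real for real $\kappa$ by self-adjointness. Eventually each graph has an interior extremum, so $\nu(s\omega,\omega)\ge1$. It follows that $\nu(s\omega,\omega)\ge1$ whenever $\omega$ is large and $\omega\phi(s)$ lies in a certain neighborhood of $\theta$. By Weyl's theorem, such $\omega$ have positive lower density.

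(c) Let $O$ be the set of $\theta\in\mathbb T$ with no solution on the boundary of the square. It is open. The solutions are isolated for every $\theta$, so $O$ has full measure by Fubini's theorem and translation invariance. On $O$, the number $g(\theta)$ of solutions in the square is locally constant. Consider a sequence with $\omega\to\infty$ and $\omega\phi(s)\to\theta\in O$. The translated ZGV points can accumulate only at these solutions. Near each solution, the graphs from (b) have exactly one critical point, since $w''\ne0$. Thus $\nu(s\omega,\omega)=g(\theta)$ eventually, and Lemma~\ref{lem:weyl} applies.
\end{proof}

\section{Linear and quadratic growth}\label{sec:growth}

\subsection{Forward layers}

We call a layer \emph{forward} if there is a $\gamma>0$ such that
\begin{equation}\label{eq:forward}
u^\HH(\partial_s\Gamma)u\ge2\gamma\rho s|u|^2\qquad\text{whenever } s>0,\ \xi\in\RR,\ \Gamma(s,\xi)u=\rho u .
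\end{equation}
By \eqref{eq:bulk}, this means $-v^\HH H'v\ge\gamma s\,v^\HH Ev$ for all eigenvectors of $N(s)$ with real eigenvalue. In other words, every bulk wave carries energy along $x$ with speed at least $\gamma s$. Isotropic layers are forward, because the eigenvalues of $\Gamma$ are then constant multiples of $s^2+\xi^2$.

\begin{theorem}\label{thm:forward}
If all layers are forward, there is a $K$ such that all ZGV points have $k\le K$. Moreover, $\cZ(\Omega)=O(\Omega)$.
\end{theorem}

\begin{proof}
Consider one layer, which we write as $0<y<h_l$. We show that $-\int_0^{h_l}\eta^\HH H'\eta\,dy>0$ for every nonzero solution of \eqref{eq:stroh} with $s\le s_{\max}$ and $k$ large. By \eqref{eq:korn} and \eqref{eq:cg}, this proves the first claim.

\emph{Small slowness.} Choose $s_1>0$ such that $H(s)>0$ for $|s|\le s_1$ and $\gamma s_1^2<1$. Then $N$ is similar to the symmetric matrix $H^{1/2}JH^{1/2}$. By Rellich's theorem \cite[Ch.~II]{Kato}, it has real analytic eigenvalues $\xi_j$ and an analytic $J$-orthogonal basis of real eigenvectors $v_j$ on $[-s_1,s_1]$. Differentiating $(H-\xi_jJ)v_j=0$ gives
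\[
v_i^\TT H'v_j=(\xi_j-\xi_i)\,v_i^\TT Jv_j',\qquad i\ne j .
\]
The integral of $v_i^\TT H'v_j\,\e^{\iu\omega(\xi_j-\xi_i)y}$ is therefore $O(1/\omega)$ uniformly in $s$, even where eigenvalues meet. For $\eta=\sum a_jv_j\e^{\iu\omega\xi_jy}$, condition \eqref{eq:forward} yields
\[
-\int_0^{h_l}\eta^\HH H'\eta\,dy\ge\Big(cs-\frac C\omega\Big)|a|^2=\frac{ck-C}{\omega}\,|a|^2 .
\]
This is positive for large $k$.

\emph{Slowness in $[s_1,s_{\max}]$.} Suppose there is a sequence of solutions with $\omega\to\infty$ and $\int\eta^\HH H'\eta\,dy\ge0$. We may assume that $s$ converges and that $\eta^\HH E\eta$ has mean one over the layer. The quantity $\eta^\HH H\eta$ does not depend on $y$, because $HN$ is symmetric. Since $H=E+sH'$, it is at least one.

Choose $\psi\in C_c^\infty(0,h_l)$ with $0\le\psi\le1$ and mean $\bar\psi>1-\gamma s_1^2$. The matrices $A=h_l^{-1}\int\psi\,\eta\eta^\HH dy\ge0$ satisfy
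\[
\tr(EA)\le1,\qquad \tr(HA)\ge\bar\psi,\qquad NA-AN^\TT=O(1/\omega),
\]
where the last estimate follows from integration by parts. A subsequence converges to a matrix $A\ge0$ that satisfies the two inequalities and $NA=AN^\TT$.

Write $A=WW^\HH$ with $W$ of full column rank. The relation $NA=AN^\TT$ gives $NW=WG$ with $G$ Hermitian. Diagonalizing $G$, we obtain $A=\sum v_iv_i^\HH$, where the $v_i$ are eigenvectors of $N$ with real eigenvalues. For each of them, \eqref{eq:forward} gives $v_i^\HH Hv_i\le(1-\gamma s_1^2)\,v_i^\HH Ev_i$. Hence $\bar\psi\le1-\gamma s_1^2$, a contradiction.

\emph{The count.} The ZGV points with $m\le\omega\le m+1$ have $s\le K/m$. The function $\varphi$ is Lipschitz near $0$ by the first step, so $\Psi$ varies on this region by an amount bounded independently of $m$. By Lemma~\ref{lem:def}, each such region contains a bounded number of ZGV points.
\end{proof}

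\subsection{Generic laminates}

Let $d=3$. The discriminant of $\chi(s,\xi)$ with respect to $\xi$ is a polynomial in $s$ of degree at most $30$. We use the following condition:
\begin{itemize}
\item[(G)] The product of the discriminants of the $L$ layers has $30L$ distinct complex roots.
\end{itemize}
Lemma~\ref{lem:generic} in the appendix shows that (G) holds for all stiffness tensors outside an algebraic hypersurface. It also shows that, under (G), analytic continuation in $s$ permutes the six roots of each layer in all possible ways, independently for the different layers.

For a given $s$, a \emph{group} is a maximal set of consecutive layers that all have channels. The matrix $S$ is block diagonal, with one block for each group. We need to know that the curves of one block do not cross for typical phases. The algebraic fact behind the following lemma is a special case of a result in \cite{BMW}; we include a short proof.

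\begin{lemma}\label{lem:cross}
Let $S$ be a unitary $n\times n$ matrix that is not block diagonal for any ordering of the indices. Then the set of $\theta$ with $\dim\ker(I-S\e^{\iu\diag\theta})\ge2$ has codimension at least three.
\end{lemma}

\begin{proof}
The polynomial $f(z)=\det(I-S\diag z)$ has degree exactly one in each variable. A nontrivial factorization would split the variables into two sets. Setting either set to zero identifies the factors, and comparison of the top coefficients gives $\det S=\det S_1\det S_2$ for the two principal submatrices. These are contractions, so both would be unitary and $S$ would be block diagonal. Hence $f$ is irreducible.

At the points in question, $f$ and its gradient vanish. Suppose that the complex variety $f=\nabla f=0$ has a component of dimension at least $n-2$. For some $i\ne j$, its projection to the variables other than $z_i,z_j$ is then dense. The polynomial $f\,\partial_i\partial_jf-\partial_if\,\partial_jf$ does not depend on $z_i,z_j$ and vanishes on the component, so it is zero. Thus $f$ divides $\partial_if$ or $\partial_jf$, which is impossible. The variety has complex dimension at most $n-3$. Since the unit torus is totally real, their intersection has real dimension at most $n-3$.
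\end{proof}

\begin{theorem}\label{thm:laminate}
Consider a free plate with $d=3$ that satisfies \textup{(G)}, with arbitrary layer thicknesses. For all but countably many $s$, the following holds. If the flux takes both signs on the balanced vectors supported in one group, then $\sigma(s)>0$.
\end{theorem}

\begin{proof}
We first derive three consequences of (G).

\emph{Linear relations.} Suppose that a linear combination of the $6L$ roots with constant coefficients is constant on an interval. Exchanging two roots of one layer by analytic continuation shows that the six coefficients within each layer are equal. In particular, the sum of the $\phi_j$ over a group is not constant. The sum of the $\delta_j$ over the group is therefore nonzero for all but finitely many $s$.

\emph{Phases.} Let $\epsilon^{(l)}$ have the entries $\epsilon_j$ on the channels of layer $l$ and zeros elsewhere. Adding $\alpha\epsilon^{(l)}$ to $\theta$ does not change $F_\theta$. Indeed, it conjugates $S\e^{\iu\Theta}$ by the diagonal matrix that multiplies by $\e^{\iu\alpha}$ all channels starting at or above the top of layer $l$.

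If $m\in\ZZ^n$ and $m\cdot\phi\equiv0$, the previous paragraph shows that $m$ is a linear combination of the $\epsilon^{(l)}$. If $m$ is also orthogonal to all $\epsilon^{(l)}$, then $m=0$. Hence $\mathbb T$ and the circles $\RR\epsilon^{(l)}$ generate the full torus. We may therefore use arbitrary phases $\theta$ in Lemma~\ref{lem:transfer}(b).

\emph{Coupling.} Choose the eigenvectors of each $N_l$ as rational functions of $(s,\xi)$. By Cramer's rule, the numerator of a scattering coefficient at an interface is a determinant of six eigenvectors. Either three come from each layer, or four from one and two from the other. If such a determinant vanished identically, so would all of the same type, by analytic continuation. This is impossible, since any part of one eigenbasis can be completed to a basis from the other. At a free face, the same argument applies to determinants of three tractions, because the six tractions span $\CC^3$.

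Thus, for all but finitely many $s$, each channel arriving at an interface or face is coupled to each channel leaving it. The block of every group then satisfies the assumption of Lemma~\ref{lem:cross}.

\emph{Construction of an extremum.} Restrict \eqref{eq:ray} to the given group, and let $n$ now denote its number of channels. List the arguments of the eigenvalues of $S\e^{\iu\Theta}$ as a nondecreasing sequence $\lambda_m$, $m\in\ZZ$, that is continuous in $\Theta$ and satisfies $\lambda_{m+n}=\lambda_m+2\pi$. By first-order perturbation theory, the rates of change of the arguments at an eigenvalue are the eigenvalues of $\dot\Theta$ compressed to its eigenspace. Hence each $\lambda_m$ increases in $w$ at a rate of at least $\min\tau_j$. The equation $\lambda_m=0$ defines a function $w_m(\kappa)$ that is continuous in $(\kappa,\theta)$. Taking determinants shows that $\lambda_m-n^{-1}\tr\Theta$ is bounded for fixed $m$. Therefore
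\begin{equation}\label{eq:slope}
w_m(\kappa)=\bar c\,\kappa+O(1),\qquad \bar c=\sum\delta_j\Big/\sum\tau_j\ne0 .
\end{equation}

Suppose that $\bar c>0$; the other case is symmetric. Take a balanced vector with negative flux, and choose $\theta$ so that it gives a solution at $\kappa=w=0$. The compression of $-\diag\delta$ to $\ker(I-S\e^{\iu\Theta})$ has a positive eigenvalue. So some $\lambda_m$ vanishes at the origin and is positive at $(\kappa_1,0)$ for a small $\kappa_1>0$. This means that $w_m(\kappa_1)<w_m(0)$, and the inequality persists for nearby $\theta$.

By Lemma~\ref{lem:cross}, for almost every $\theta$ the plane $\theta+\RR\tau+\RR\delta$ contains no point where the kernel has dimension two or more. Choose such a $\theta$ nearby. Then $\partial_wF_\theta\ne0$ along $w_m$, and $w_m$ is analytic. By \eqref{eq:slope}, it tends to $+\infty$ as $\kappa\to\infty$, so it has a strict local minimum. Finally, choose the phases of the other groups so that their factors of $F_\theta$ do not vanish at this point. Lemma~\ref{lem:transfer}(b) gives $\sigma(s)>0$.
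\end{proof}

\section{Homogeneous plates}\label{sec:hom}

\subsection{Plate of generic anisotropy}

Let the plate be homogeneous and free, with $d=3$. At a nonexceptional $s$, it has $m\le3$ up-going and $m$ down-going channels, with advances $\delta^+$ and $\delta^-$. Let $R(s)$ be the unitary $m\times m$ reflection matrix of the upper face, and put
\begin{equation}\label{eq:Phi}
\Phi(s)=\diag(\delta^+)+R^\HH\diag(\delta^-)R .
\end{equation}
Up to the factor $h$, this matrix depends only on the reflection problem for a half-space. Near $s=0$, we write the upper halves of the three slowness curves as graphs $\xi_j(s)>0$.

\begin{theorem}\label{thm:hom}
For all stiffness tensors outside an algebraic hypersurface, a homogeneous free plate has $\cC>0$ if and only if $\Phi(s)$ has both a positive and a negative eigenvalue for some nonexceptional $s$. For these tensors, $\cC>0$ whenever a slowness curve is concave at the plate normal, that is, $\xi_j''(0)>0$ for some $j$.
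\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:generic} and~\ref{lem:det}, we may assume that (G) holds and that $\det\Phi$ has finitely many zeros.

A balanced vector $(a^+,a^-)$ has $|a_j^-|=|(Ra^+)_j|$. Thus $a^+\ne0$, and the flux is $(a^+)^\HH\Phi a^+$. Conversely, let $a^+\ne0$ be arbitrary. Its reflection at the upper face is a vector $\eta$ with zero traction, channel amplitudes $a^+$ and $Ra^+$, and evanescent part in $\mathcal E^-$. The conjugate $\bar\eta$ has zero traction and evanescent part in $\mathcal E^+$. Hence the lower face reflects $\overline{Ra^+}$ into $\overline{a^+}$, and $(a^+,\overline{Ra^+})$ is balanced.

If $\Phi$ is indefinite at one nonexceptional $s$, it is so on an interval, and Theorem~\ref{thm:laminate} gives $\cC>0$. Otherwise, $\Phi$ is definite for all but finitely many $s$ with $m\ge1$, and Lemma~\ref{lem:transfer}(a) gives $\cC=0$.

For the last claim, note that the roots are simple at $s=0$ by Lemma~\ref{lem:generic}. The down-going roots are $-\xi_j(-s)$. With this pairing, $R$ is analytic near $0$ and $R(0)$ is diagonal, since the polarizations at $s=0$ are the eigenvectors of $c_{yy}$. It follows that
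\[
\Phi_{jj}(s)=\delta_j^++\delta_j^-+O(s^2)=-2h\,\xi_j''(0)\,s+O(s^2).
\]
Let $u$ be a unit eigenvector for the largest eigenvalue of $c_{yy}$. The innermost slowness curve lies inside the ellipse $u^\TT\Gamma(s,\xi)u=\rho$ and touches it at $s=0$, so it has $\xi''(0)<0$. If another curve has $\xi_j''(0)>0$, then $\Phi(s)$ has diagonal entries of both signs for small $s>0$.
\end{proof}

\subsection{Orthotropic plate}

We now consider Lamb waves ($d=2$) in a homogeneous free plate whose orthotropy axes are the coordinate axes. Theorem~\ref{thm:hom} does not apply here, since the symmetric and antisymmetric waves decouple. In Voigt notation, with $\hat c=c_{12}+c_{66}$,
\[
\Gamma(s,\xi)=\begin{bmatrix}c_{11}s^2+c_{66}\xi^2&\hat c\,s\xi\\ \hat c\,s\xi&c_{66}s^2+c_{22}\xi^2\end{bmatrix}.
\]
When there are two up-going channels, we denote their roots by $P(s)$ and $Q(s)$; these need not both be positive. The down-going channels are their mirror images, with roots $-P$ and $-Q$. The two diagonal entries of the unitary reflection matrix $R$ have the same modulus $r(s)$, which is given explicitly in \eqref{eq:r} for $\hat c\ne0$. Let $\mathcal A$ be the set of nonexceptional $s$ with two up-going channels and
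\[
|P'+Q'|<r\,|P'-Q'| .
\]

\begin{theorem}\label{thm:ortho}
Let $c_{22}>c_{66}$. For all but countably many $s$, we have $\sigma(s)=\pi^{-2}h^2|PQ'-QP'|$ if $s\in\mathcal A$, and $\sigma(s)=0$ otherwise. Hence
\begin{equation}\label{eq:C}
\cC=\frac{h^2}{2\pi^2}\int_{\mathcal A}|PQ'-QP'|\,ds .
\end{equation}
This constant is positive if and only if
\begin{equation}\label{eq:threshold}
(c_{12}+c_{66})^2>c_{11}(c_{22}-c_{66}).
\end{equation}
If the opposite strict inequality holds, the ZGV points have bounded wavenumber and $\cZ(\Omega)=O(\Omega)$.
\end{theorem}

\begin{proof}
\emph{Step 1: bulk waves.} If $\hat c\,\xi=0$, then $\partial_s\Gamma=2s\diag(c_{11},c_{66})$. Otherwise, put $X=s^2$ and $Y=\xi^2$. The eigenvalues of $\Gamma$ are
\[
\Lambda_\pm=\tfrac12\big(\tr\Gamma\pm\sqrt q\,\big),\qquad q=\big((c_{11}-c_{66})X-(c_{22}-c_{66})Y\big)^2+4\hat c^2XY>0,
\]
and $u^\HH(\partial_s\Gamma)u=2s\,\partial_X\Lambda_\pm|u|^2$ for the corresponding eigenvectors. The derivative $\partial_X^2\sqrt q$ is a constant times $Y^2q^{-3/2}$. So $\partial_X\Lambda_\pm$ is constant or strictly monotone in $X$. Its limit as $X\to\infty$ is $c_{11}$ or $c_{66}$, and its value at $X=0$ is
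\[
\gamma_+=c_{66}+\frac{\hat c^2}{c_{22}-c_{66}}>0,\qquad \gamma_-=c_{11}-\frac{\hat c^2}{c_{22}-c_{66}},
\]
respectively. If $\gamma_->0$, the layer is forward and Theorem~\ref{thm:forward} applies. If $\gamma_-\ge0$, all $\delta_j$ are positive. Then $\mathcal A$ is empty, and $\sigma=0$ by Lemma~\ref{lem:transfer}(a). From now on we assume $\gamma_-<0$, which is \eqref{eq:threshold}.

A channel and its mirror image have the same advance $\delta_j$. It vanishes for only finitely many $s$, since the slowness curves contain no line. By Lemma~\ref{lem:transfer}(a), it remains to treat the $s$ with two up-going channels and $P'Q'<0$. For these, put
\[
g=\frac{P'+Q'}{P'-Q'}\in(-1,1),
\]
so that $s\in\mathcal A$ means $|g|<r$.

\emph{Step 2: reflection.} The wave with root $\xi$ and polarization $(\hat c\,s\xi,\ \rho-c_{11}s^2-c_{66}\xi^2)$ has the traction components
\[
t_1(\xi)=c_{66}s\,(\rho-c_{11}s^2+c_{12}\xi^2),\qquad
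t_2(\xi)=\xi\,\big(c_{12}\hat c\,s^2+c_{22}(\rho-c_{11}s^2-c_{66}\xi^2)\big).
\]
The first is even and the second is odd in $\xi$. Solving $t(P)+r_1t(-P)+r_2t(-Q)=0$, we find
\begin{equation}\label{eq:r}
r=|r_1|=\left|\frac{m_1+m_2}{m_1-m_2}\right|,\qquad m_1=t_1(P)\,t_2(Q),\quad m_2=t_1(Q)\,t_2(P).
\end{equation}

We claim that $r<1$ for all but finitely many $s$. If $r=1$, then $r_2=0$ by unitarity, and therefore $t_1(P)t_2(P)=0$. This places $(s^2,P^2)$ on one of two lines in the $(X,Y)$-plane. The conic $\chi=0$ in this plane is irreducible. Otherwise $q$ would be the square of a linear form and $\partial_X\Lambda_-$ would be constant, whereas it changes sign. The conic thus meets the two lines in finitely many points.

As $s\to0$, we may label the roots so that
\[
c_{22}P^2=\rho-\gamma_+s^2+O(s^4),\qquad c_{66}Q^2=\rho-\gamma_-s^2+O(s^4),\qquad P,Q>0 .
\]
Then $P'/s$ and $Q'/s$ have nonzero limits of opposite signs, so $|g|$ has a limit less than one. Moreover, $m_1=O(s^3)$ and $m_2/s$ has a nonzero limit, so $r\to1$. Hence $\mathcal A$ contains all small $s>0$. Since $PQ'-QP'>0$ there, the right-hand side of \eqref{eq:C} is positive.

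We also claim that $|g|\ne r$ for all but finitely many $s$. By \eqref{eq:r}, equality means that
\[
(P'm_1-Q'm_2)(Q'm_1-P'm_2)=0 .
\]
This equation is unchanged when $P$ and $Q$ are exchanged or either changes sign. If it held on an interval, it would hold for small $s$ by analytic continuation, which we have just excluded.

\emph{Step 3: the count.} The symmetric and antisymmetric waves are the modes of the upper half of the plate with $u_2=t_1=0$ and $u_1=t_2=0$ at the midplane, respectively. The midplane reflects each channel into its mirror image with the factor $+1$ or $-1$. After constant shifts of the phases, the two ray models are
\[
F^\pm=1\mp r\big(\e^{\iu(\alpha+\beta)}+\e^{\iu(\alpha-\beta)}\big)+\e^{2\iu\alpha}=2\e^{\iu\alpha}(\cos\alpha\mp r\cos\beta).
\]
Here, up to constants that depend on $\theta$, the phases of a round trip are
\[
\alpha+\beta=h\big((P-sP')w+P'\kappa\big),\qquad \alpha-\beta=h\big((Q-sQ')w+Q'\kappa\big).
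\]
The Jacobian of $(\kappa,w)\mapsto(\alpha,\beta)$ has modulus $\frac12h^2|PQ'-QP'|$. It is nonzero, because $P-sP'$ and $Q-sQ'$ are positive and $P'Q'<0$.

The equations $F^\pm=\partial_\kappa F^\pm=0$ read
\[
\cos\alpha=\pm r\cos\beta,\qquad g\sin\alpha=\pm r\sin\beta .
\]
They imply $\cos^2\alpha=(r^2-g^2)/(1-g^2)$. There is no solution if $|g|>r$. If $|g|<r<1$, there are four values of $\alpha$ modulo $2\pi$, and each determines $\beta$ modulo $2\pi$.

At these solutions, $\sin\alpha\ne0$, so the gradient of $F^\pm$ is nonzero and $\partial_wF^\pm\ne0$. The derivative $\partial_\kappa^2F^\pm$ is a nonzero multiple of $(1-g^2)\cos\alpha\ne0$. By Lemma~\ref{lem:transfer}(c), each family has the density
\[
\frac{4}{(2\pi)^2}\cdot\frac{h^2}{2}\,|PQ'-QP'|=\frac{h^2}{2\pi^2}\,|PQ'-QP'| .
\]
Finally, $F^\mp=4\e^{\iu\alpha}\cos\alpha\ne0$ at the solutions for $F^\pm$. By Lemma~\ref{lem:limit}, the ZGV points of one family in the unit squares far along the ray $k=s\omega$ do not lie on curves of the other family. They are simple eigenvalues of the whole plate, and the two densities add.
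\end{proof}

Inequality \eqref{eq:threshold} is the known condition for backward bulk waves in an orthotropic medium, which also governs the instability of perfectly matched layers \cite{BFJ}. If we add a constant to $c_{11},c_{22},c_{12}$ and let it tend to infinity, the inequality becomes $c_{11}+c_{22}-2c_{12}<3c_{66}$. This agrees with the threshold reported for incompressible plates in \cite{HA14}.

\begin{example}\rm
Consider a cubic crystal with the plate normal and the propagation direction along cube axes, so that $c_{22}=c_{11}$. For silicon, $(c_{11},c_{12},c_{66})\approx(166,64,80)$\,GPa, and \eqref{eq:threshold} reads $20736>14276$. For copper, the constants are approximately $(168,121,75)$\,GPa, and it reads $38416>15624$. In the elastic model, both plates have quadratically many ZGV points. Every stack of isotropic layers has at most linearly many.
\end{example}

\section{Possible generalizations}\label{sec:gen}

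Theorem~\ref{thm:law} gives no rate of convergence. For several generic layers, Lemma~\ref{lem:transfer}(a) and Theorem~\ref{thm:laminate} leave the positivity of $\sigma(s)$ undecided in two situations. In the first, the flux vanishes on a balanced vector without changing sign. In the second, it takes opposite signs only in different groups, which are coupled by evanescent waves. Laminates that repeat a layer, such as the composite in \cite{PKG}, violate (G); Theorem~\ref{thm:law} and Lemma~\ref{lem:transfer} still apply to them.

We expect similar laws for fluid layers and for layered cylinders at a fixed circumferential order. General two-dimensional cross-sections require a different approach, because their waves are not described by finitely many phases.

\section{Conclusion}\label{sec:concl}

The ZGV points of a plate with finitely many homogeneous elastic layers obey a Weyl law, and both a zero and a positive leading constant occur for common materials. This has two consequences for their computation. For forward layers, one bounded wavenumber interval contains the ZGV points of all frequencies. When $\cC>0$, the interval to be scanned grows in proportion to the frequency, and the number of points grows like the square of the number of modes. For a discretization whose size is proportional to the number of modes, this is the same order as the size of the multiparameter eigenvalue problem in \cite{KPGP,PKG}.

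\appendix

\section{Genericity of the assumptions}

\begin{lemma}\label{lem:generic}
For given densities, \textup{(G)} holds for all $L$-tuples of stiffness tensors outside an algebraic hypersurface. Under \textup{(G)}, the roots of each layer are simple at $s=0$, and the monodromy group of the $6L$ roots is the product of $L$ copies of the symmetric group on six letters.
\end{lemma}

\begin{proof}
Since $\chi(-s,-\xi)=\chi(s,\xi)$, each discriminant is even. If its roots are simple, it does not vanish at $s=0$.

Condition (G) is the nonvanishing of a polynomial in the stiffnesses, so one example suffices. Multiplying the stiffness of a layer by a constant rescales the roots of its discriminant. It is therefore enough to treat $L=1$ and $\rho=1$. Take
\[
c_{11}=c_{22}=2,\quad c_{33}=c_{66}=1,\quad c_{44}=4,\quad c_{55}=3,\quad c_{12}=\varepsilon-1,\quad c_{14}=c_{25}=\varepsilon,
\]
with all other constants zero. This tensor is positive definite for small $\varepsilon$. All off-diagonal entries of $\Gamma$ equal $\varepsilon s\xi$, and
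\[
\chi=g_1g_2g_3-\varepsilon^2s^2\xi^2(g_1+g_2+g_3)+2\varepsilon^3s^3\xi^3,
\]
where
\[
g_1=2s^2+\xi^2-1,\qquad g_2=s^2+2\xi^2-1,\qquad g_3=3s^2+4\xi^2-1 .
\]
The three conics $g_i=0$ have six distinct points at infinity. They meet transversally in the twelve points with $(s^2,\xi^2)=(\frac13,\frac13)$, $(\frac35,-\frac15)$ or $(-1,1)$. At each of these nodes, $s^2\xi^2(g_1+g_2+g_3)\ne0$. For small $\varepsilon\ne0$, the unique critical point of $\chi$ near a node thus has a nonzero critical value. So $\chi=0$ is a smooth projective sextic that is transversal to the line at infinity.

A smooth sextic has class $30$ and finitely many bitangents and inflectional tangents. Rotating the material about the $z$-axis rotates the curve. For all but finitely many angles, none of these special tangents is a line $s=\mathrm{const}$. There are then $30$ distinct tangents of this form, which proves (G).

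Now assume (G). A simple root of a discriminant gives a transposition in the monodromy of that layer and acts trivially on the other layers. Each $\chi$ is irreducible. Indeed, the squared resultant of two factors would divide the discriminant, which would then have a multiple root or degree less than $30$. The monodromy group of each layer is therefore transitive and generated by transpositions, so it is the full symmetric group. The generators for one layer fix the roots of all others, so we obtain the product.
\end{proof}

\begin{lemma}\label{lem:det}
For all stiffness tensors outside an algebraic hypersurface, the determinant of the matrix \eqref{eq:Phi} has finitely many zeros.
\end{lemma}

\begin{proof}
By scaling, we may take $\rho=h=1$. Consider the complex variety of all $(c,s,\xi_1,\dots,\xi_6)$, where $c$ is a stiffness tensor with $\det c_{yy}\ne0$ and the $\xi_j$ are the roots of $\chi$, assumed distinct, in any order. It covers a Zariski open set of pairs $(c,s)$, and it is connected by Lemma~\ref{lem:generic}. Being smooth, it is irreducible.

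Fix $m\in\{1,2,3\}$, and order the roots as up-going, down-going, evanescent in $\mathcal E^-$, and evanescent in $\mathcal E^+$. In \eqref{eq:Phi}, replace $R^\HH$ by $R^{-1}$. Rescaling the eigenvectors now changes $\Phi$ only by a similarity. By Cramer's rule and $\xi'=-\partial_s\chi/\partial_\xi\chi$, the determinant of $\Phi$ is given by a rational function on the variety.

For the tensor in Lemma~\ref{lem:generic} with $\varepsilon=0$, the slownesses $s=0.5$, $0.65$ and $0.9$ have distinct roots and $m=3$, $2$ and $1$, respectively. All $\delta_j$ are positive there. Hence $\Phi>0$ on an open set of nearby real pairs $(c,s)$, and none of the three rational functions is identically zero. The points where one of them vanishes, or where the formula defining it breaks down, project into an algebraic hypersurface in $(c,s)$. This hypersurface contains the whole line $\{c\}\times\CC$ only for $c$ in a proper algebraic subset. For every other $c$, it contains finitely many $s$.
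\end{proof}

\end{document}
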